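# Convergence of the DFP algorithm under an Osgood condition on the Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract** The DFP method with weak Wolfe line searches is studied in any dimension, together with the rest of the closed convex Broyden family. The objective function is convex and continuously differentiable, has bounded level sets, and has a continuous positive definite Hessian away from its minimizers. Let $\omega$ be a local concave modulus of continuity of the Hessian. If $\int_0^1 dr/\omega(r)=\infty$, the function values converge to the minimum, with no extra condition on the iterates. This covers Lipschitz and log-Lipschitz Hessians. For any such modulus, the same conclusion holds if the steps satisfy $\sum_{i\le k}\|s_i\|\,\omega(\|s_i\|)=o(\log k)$. A known counterexample shows that $o$ cannot in general be replaced by $O$.

**Keywords:** global convergence, DFP algorithm, Broyden family, line search, Osgood condition.

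## 1 DFP algorithm

The method of Davidon [2] and Fletcher and Powell [3] solves the problem

$$\min_{x\in\mathbb R^n}f(x). \tag{1.1}$$

It is the case $\phi_k\equiv1$ of the following algorithm, while $\phi_k\equiv0$ gives the BFGS method.

**Algorithm 1.1** (*The closed convex Broyden family*).

Step 0. Choose $x_1$ and a symmetric positive definite matrix $B_1$; let $k=1$.

Step 1. Stop if $g_k=\nabla f(x_k)$ vanishes.

Step 2. Find $\alpha_k>0$ such that $s_k=-\alpha_kB_k^{-1}g_k$ and $x_{k+1}=x_k+s_k$ satisfy

$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2g_k^Ts_k. \tag{1.2}$$

Step 3. Choose any $\phi_k\in[0,1]$. With $y_k=g_{k+1}-g_k$ and $\Pi_k=I-y_ks_k^T/s_k^Ty_k$, let

$$B_{k+1}=\phi_k\Pi_kB_k\Pi_k^T+(1-\phi_k)\Big(B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}\Big)+\frac{y_ky_k^T}{s_k^Ty_k}. \tag{1.3}$$

Step 4. Increase $k$ by one and return to Step 1.

Here $0<c_1\le c_2<1$ are fixed, and (1.2) are the weak Wolfe conditions. They keep $B_k$ positive definite.

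For uniformly convex functions, Powell [5] proved that the DFP method converges when line searches are exact. Under (1.2), convergence on convex functions was obtained by Powell [6] for BFGS, and by Byrd, Nocedal and Yuan [1] for parameters bounded away from $1$. Yuan [8] treated DFP on uniformly convex functions under extra conditions on the iterates, one of which is $\sum\|s_k\|<\infty$.

Recently Liu, Wang, Wen, Yuan and Zhang [4] showed that DFP can fail on a uniformly convex function with a $\beta$-Hölder Hessian, for every $\beta<1$ and $n\ge2$. They also proved convergence for uniformly convex functions when $n=2$ and the Hessian is locally Lipschitz. Refs. [4] and [8] are the closest to this paper.

We work under the following hypotheses, which do not require uniform convexity. Norms $\|\cdot\|$ are Euclidean.

**Assumption 1.1.**

(i) *$f$ is convex and continuously differentiable, and $\{f\le f(x_1)\}$ is bounded. With $f^*=\min f$, the function $f$ has a continuous positive definite Hessian on the open set $\{f>f^*\}$.*

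(ii) *$\omega$ is a continuous, concave, strictly increasing function on $[0,\infty)$ with $\omega(0)=0$. On each compact subset of $\{f>f^*\}$, the norm $\|\nabla^2f(x)-\nabla^2f(x')\|$ is at most a constant times $\omega(\|x-x'\|)$.*

We shall prove that, in every dimension and for all choices of $\phi_k$, either of the conditions

$$\int_0^1\frac{dr}{\omega(r)}=\infty, \tag{1.4}$$

$$\liminf_{k\to\infty}\frac1{\log k}\sum_{i=1}^k\|s_i\|\,\omega(\|s_i\|)=0 \tag{1.5}$$

implies termination at a minimizer or $f(x_k)\to f^*$. Osgood's condition (1.4) concerns $f$ alone. Under it all the extra conditions of [8] can be dropped, and the convergence theorem of [4] extends to all $n$ and beyond Lipschitz Hessians. Condition (1.5) improves Theorem 2.3 of [8] for every modulus.

The proofs are by contradiction. **In all the lemmas we suppose that Assumption 1.1 holds, that the algorithm does not stop, and that**

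$$\lim_{k\to\infty}f(x_k)>f^*. \tag{1.6}$$

We write $a\lesssim b$ or $a=O(b)$ for a bound with a constant depending only on $n,f,\omega,c_1,c_2,x_1,B_1$ and the limit in (1.6). The relation $a\asymp b$ means $a\lesssim b\lesssim a$. Let

$$L(r)=\omega(r)/r,\qquad \psi(r)=r\,\omega(r).$$

By concavity $L$ is nonincreasing. Hence $\omega(Cr)\le C\omega(r)$ for $C\ge1$, and $r\lesssim\omega(r)\lesssim1$ for $r\lesssim1$. It also follows that

$$\omega(\delta')+\frac{\delta'}{\delta}\lesssim\frac{\omega(\delta')}{\omega(\delta)}\qquad(0<\delta'\le\delta\le1). \tag{1.7}$$

**Lemma 1.1.** *Let $x,x'$ be any two iterates, with gradients $g,g'$ and Hessians $A,A'$, and let $z=x'-x$. Then*

$$\|g\|\asymp1,\qquad v^TAv\asymp\|v\|^2\ \ (v\in\mathbb R^n),\qquad\|A'-A\|\lesssim\omega(\|z\|), \tag{1.8}$$

$$\|g'-g-Az\|\lesssim\psi(\|z\|),\qquad f(x')-f(x)-g^Tz\asymp\|z\|^2. \tag{1.9}$$

*Moreover,*

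$$f(x_k)-f(x_{k+1})\asymp-g_k^Ts_k\asymp s_k^Ty_k\asymp\|s_k\|^2,\qquad\sum_{k}\|s_k\|^2<\infty. \tag{1.10}$$

*Proof.* By (1.6), for some $a>0$ the closed $a$-neighbourhood of the set of iterates is a compact subset of $\{f>f^*\}$. This gives (1.8), and Taylor's formula gives (1.9) when $\|z\|\le a$. When $\|z\|>a$, the upper bounds follow from boundedness. The lower bound follows by applying Taylor's formula at $t=a/\|z\|$ to $f(x+tz)-f(x)-tg^Tz$, which is nondecreasing for $t\geq 0$.

Adding the second relation of (1.9) to its counterpart with $x,x'$ exchanged gives $s_k^Ty_k\asymp\|s_k\|^2$. Since $f(x_{k+1})\le f(x_k)$, (1.9) also gives $\|s_k\|^2\lesssim-g_k^Ts_k$. By (1.2) and convexity,

$$-c_1g_k^Ts_k\le f(x_k)-f(x_{k+1})\le-g_k^Ts_k\le s_k^Ty_k/(1-c_2).$$

This proves (1.10). ∎

Define

$$\mu_k=\frac1{g_k^TB_k^{-1}g_k},\qquad\hat g_k=\Pi_kg_k,\qquad\rho_k=\max\{1,\operatorname{tr}B_1,\dots,\operatorname{tr}B_k\}.$$

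Because $(B_k-\mu_kg_kg_k^T)s_k=0$, the update (1.3) can be written as

$$B_{k+1}=B_k-\mu_kg_kg_k^T+\phi_k\mu_k\hat g_k\hat g_k^T+\frac{y_ky_k^T}{s_k^Ty_k}. \tag{1.11}$$

By Lemma 1.1, $\mu_k\lesssim\operatorname{tr}B_k$ and $\hat g_k-g_k$ is a bounded multiple of $y_k$. In particular $\rho_{k+1}\lesssim\rho_k$.

The next lemma rests on the trace and determinant argument of [6]; compare Lemma 2.3 of [8].

**Lemma 1.2.** *Let $t_k=\max\{\|s_k\|,\rho_k^{-1/2}\}$. Then*

$$\sum_{k=1}^\infty t_k^2<\infty,\qquad\rho_k\gtrsim k,\qquad\sum_{i=1}^k\psi(t_i)\lesssim\sum_{i=1}^k\psi(\|s_i\|). \tag{1.12}$$

*Proof.* By (1.11), $B_{k+1}$ dominates the BFGS update, so

$$\det B_{k+1}\ge\det B_k\,\frac{s_k^Ty_k}{s_k^TB_ks_k}\ge\frac{1-c_2}{\alpha_k}\det B_k.$$

The trace grows at most geometrically. The arithmetic–geometric mean inequality therefore gives $\sum_{i\le k}\sqrt{\alpha_i}\ge2\theta k$ for all $k$, with a constant $\theta\in(0,1]$. Since $\min\{a,a^2\}\ge\theta a-\theta^2$ for $a\ge0$,

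$$\sum_{i\le k}\min\{\sqrt{\alpha_i},\alpha_i\}\ge\theta^2k.$$

Let $\chi(r)$ be either $r^2$ or $\psi(r)$, so that $\chi(ar)\ge\min\{a,a^2\}\chi(r)$. From $\alpha_i=-\mu_ig_i^Ts_i\lesssim\rho_i\|s_i\|^2$ we get

$$\chi(\|s_i\|)\gtrsim\min\{\sqrt{\alpha_i},\alpha_i\}\,\chi(\rho_i^{-1/2}).$$

As $\chi(\rho_i^{-1/2})$ is nonincreasing, summation by parts yields $\sum_{i\le k}\chi(\rho_i^{-1/2})\lesssim\sum_{i\le k}\chi(\|s_i\|)$. This proves the first and third assertions. The second follows from $k/\rho_k\le\sum_{i\le k}t_i^2$. ∎

## 2 Convergence analyses

Our aim is to show that the relative growth of $\operatorname{tr}B_k$ is, on average, $O(\psi(t_k))$ per iteration.

We write $B_k$ as a sum of terms $w_iw_i^T$, where all the $w_i$ except multiples of $g_k$ are orthogonal to $s_k$. A large vector $w_i$ changes slowly, so it keeps the iterates near a hyperplane, and hence in some ball, for many iterations. During that time we measure $w_i$ in a fixed norm. Each vector is given a lifetime long enough to pay for changing its norm afterwards.

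For an iterate $x$ with gradient $g$ and Hessian $A$, and for $0<\delta\le1$, define

$$N_x(v,w)=\frac{v^TA^{-1}w}{g^TA^{-1}g},\qquad P_xv=v-N_x(v,g)g,$$

$$\langle v,w\rangle_x=v^TA^{-1}P_xw,\qquad|v|_{x,\delta}=\|P_xv\|+\delta\|v\|.$$

The form $\langle\cdot,\cdot\rangle_x$ is symmetric. Also $\langle v,v\rangle_x\asymp\|P_xv\|^2$ and $N_x(v,v)\asymp\|v\|^2$.

Two iterates $x,x'$ are called *$\delta$-close* if $\|x-x'\|\lesssim\delta$ and $|f(x)-f(x')|\lesssim\delta^2$.

**Lemma 2.1.** *Let $x,x'$ be $\delta$-close and $z=x'-x$. For all $v,w$,*

$$|v|_{x',\delta}\asymp|v|_{x,\delta},\qquad|v^Tz|\lesssim\delta|v|_{x,\delta}, \tag{2.1}$$

$$|N_{x'}(v,w)-N_x(v,w)|\lesssim L(\delta)\,|v|_{x,\delta}|w|_{x,\delta}, \tag{2.2}$$

$$|\langle v,w\rangle_{x'}-\langle v,w\rangle_x|\lesssim|v|_{x,\delta}\Big(\omega(\delta)\|P_xw\|+\delta\|w\|+\frac{|w^Tz|}\delta\Big). \tag{2.3}$$

*Proof.* By (1.9), $g'-g=O(\delta)$, and both $g^Tz$ and $g'^Tz$ are $O(\delta^2)$. Writing $v=N_x(v,g)g+P_xv$ gives (2.1).

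The form $D=N_{x'}-N_x$ has norm $O(\omega(\delta))$. Since $A'^{-1}(g-g')=-z+O(\psi(\delta))$,

$$D(g,g)=2N_{x'}(g-g',g')+O(\delta^2)=O(\psi(\delta)).$$

Splitting $v$ and $w$ as above gives (2.2).

For (2.3), put $\nu=A^{-1}P_xw$, $\nu'=A'^{-1}P_{x'}w$ and $E=\omega(\delta)\|P_xw\|+\delta\|w\|$. We have

$$P_{x'}w-P_xw=N_x(w,g)P_{x'}(g-g')-N_{x'}(P_xw,g')g'.$$

This is $O(E)$ because $N_x(P_xw,g)=0$. Thus $\|\nu'-\nu\|\lesssim E$. Furthermore $g^T\nu=g'^T\nu'=0$, so

$$g^T(\nu'-\nu)=(g-g')^T\nu'=-z^TP_{x'}w+O(\delta E)=-z^Tw+O(\delta E).$$

The left side of (2.3) is $|v^T(\nu'-\nu)|$, and splitting $v$ finishes the proof. ∎

A *label* for a vector $w_i$ is a pair $(\lambda_i,\delta_i)$ with $\lambda_i>0$ and $0<\delta_i\le1$. With a label we associate

$$\omega_i=\omega(\delta_i),\qquad T_i=\lambda_iL(\delta_i),\qquad a_i=\sqrt{\lambda_i}\,\omega_i,\qquad e_i=\sqrt{\lambda_i}/\omega_i.$$

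Note that $a_ie_i=\lambda_i$, $a_i\sqrt{\lambda_i}=T_i\delta_i$ and $a_i^2=T_i\delta_i\omega_i$.

A labelled family with $\delta_1\ge\delta_2\ge\cdots$ is *graded at $x$* if

$$|w_i|_{x,\delta_i}\lesssim\sqrt{\lambda_i},\qquad|\langle w_i,w_j\rangle_x|\lesssim e_ia_j\qquad\text{for all }i,j. \tag{2.4}$$

For $j\le i$ the second bound follows from the first. The family is *uniformly independent at $x$* if, for all real $\xi_i$,

$$\sum\lambda_i\xi_i^2\lesssim\Big\|P_x\sum\xi_iw_i\Big\|^2. \tag{2.5}$$

Below, $\varepsilon>0$ is a small parameter and $\rho$ is an upper bound for the trace. *The implied constants never depend on $\varepsilon$ or $\rho$.*

The next lemma uses the quadratic matrix equation for an invariant subspace, as in Stewart [7]. We solve it in a weighted norm.

**Lemma 2.2.** *Let $w_1,\dots,w_{n+1}$ be graded at $x$, with $T_1\ge\dots\ge T_{n+1}$ and $\sum\|w_i\|^2\le\rho$. Let $0\le p\le q\le n-1$ and $\tau=T_{p+1}$. Suppose that*

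- *$w_1,\dots,w_q$ are uniformly independent at $x$;*
- *$w_{q+1},\dots,w_{n+1}$ have a common label $(\lambda_*,\delta_*)$ with $\lambda_*\ge\rho\delta_*^2$;*
- *$\tau\le\varepsilon T_p$ if $p\ge1$.*

*If $\varepsilon$ is small enough, there are vectors $w_i'$ with $\sum w_i'w_i'^T=\sum w_iw_i^T$ and the following properties.*

(a) *$\langle w_i',w_j'\rangle_x=0$ whenever $j>p$ and $i\ne j$.*

(b) *For $i,j\le p$, the differences $\Delta_i=w_i'-w_i$ satisfy*

$$|\Delta_i|_{x,\delta_j}\lesssim\frac\tau{T_i}\sqrt{\lambda_i}\,\frac{\delta_j}{\delta_i},\qquad|\langle w_i,\Delta_j\rangle_x|\lesssim\frac\tau{T_j}e_ia_j. \tag{2.6}$$

(c) *If $j>p$, $\lambda=\langle w_j',w_j'\rangle_x>0$ and $r=\sqrt\lambda/\|w_j'\|$, then $\lambda L(\min\{r,\delta_{p+1}\})\lesssim\tau$.*

*Proof.* Let $W=[w_1,\dots,w_p]$ and $Y=[w_{p+1},\dots,w_{n+1}]$. Partition the Gram matrix for $\langle\cdot,\cdot\rangle_x$ accordingly as

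$$G=\begin{pmatrix}G_1&M\\M^T&G_2\end{pmatrix}.$$

In matrix entries, the indices $i,j,m$ are at most $p$ and $l,l'$ exceed $p$. If $p=0$, the matrices $W$, $M$ and $X$ are empty. The hypotheses give $\lambda_l\le\varepsilon\lambda_i$. With $a=a_{p+1}$, they also give $a_l^2\le a^2\le\varepsilon a_i^2$.

The matrix with entries $(G_1)_{ij}/(e_ia_j)$ is bounded by (2.4). Its determinant is $\det G_1/\prod_{i\le p}\lambda_i$, which is $\gtrsim1$ by (2.5). Cramer's rule gives

$$|(G_1^{-1})_{ij}|\lesssim\frac1{a_ie_j}. \tag{2.7}$$

For matrices of the same shape as $M$, let $\|X\|_*=\max|X_{il}|a_i/a_l$. From (2.4), used with either order of the indices,

$$|M_{jl}|\lesssim e_ja_l,\qquad|(XG_2)_{jl}|\lesssim\|X\|_*\sum_{l'}\frac{a_{l'}}{a_j}e_{l'}a_l\lesssim\varepsilon\|X\|_*e_ja_l,$$

$$|(XM^T\tilde X)_{jl}|\lesssim\|X\|_*\|\tilde X\|_*\sum_{l',i}\frac{a_{l'}}{a_j}\,e_{l'}a_i\,\frac{a_l}{a_i}\lesssim\varepsilon\|X\|_*\|\tilde X\|_*e_ja_l.$$

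Together with (2.7), these bounds show that, for small $\varepsilon$, the map $X\mapsto G_1^{-1}(M+XG_2-XM^TX)$ is a contraction of a $\|\cdot\|_*$-ball of radius $O(1)$. Its fixed point satisfies

$$M-G_1X+XG_2-XM^TX=0,\qquad|X_{il}|\lesssim a_l/a_i. \tag{2.8}$$

Set

$$W'=(W+YX^T)(I+XX^T)^{-1/2},\qquad Y'=(Y-WX)(I+X^TX)^{-1/2}Q,$$

where the orthogonal matrix $Q$ is chosen to make the Gram matrix of $Y'$ diagonal. Then $[W',Y']=[W,Y]U$ with $U$ orthogonal, so the sum of outer products is unchanged. By (2.8) the columns of $W'$ are orthogonal to those of $Y'$ for $\langle\cdot,\cdot\rangle_x$. This proves (a).

The $(i,m)$ entry of $XX^T$ is $O(a^2/(a_ia_m))$, and each further factor $XX^T$ multiplies this bound by $O(\varepsilon)$. By the binomial series, $(I+XX^T)^{-1/2}-I$ obeys the same entrywise bound. Therefore

$$\Delta_i=\sum_lO\Big(\frac{a_l}{a_i}\Big)w_l+\sum_mO\Big(\frac{a^2}{a_ia_m}\Big)w_m. \tag{2.9}$$

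By (2.4),

$$a_l|w_l|_{x,\delta_j}\lesssim T_l\delta_j\le\tau\delta_j,\qquad\frac{a^2}{a_m}|w_m|_{x,\delta_j}\lesssim\tau\delta_{p+1}\Big(1+\frac{\delta_j}{\delta_m}\Big)\le2\tau\delta_j.$$

Hence $|\Delta_i|_{x,\delta_j}\lesssim\tau\delta_j/a_i$, which is the first bound in (2.6). Also (2.9) and (2.4) give $|\langle w_i,\Delta_j\rangle_x|\lesssim e_ia^2/a_j\le(\tau/T_j)e_ia_j$. This proves (b).

For (c), let $w'$ be the column of $Y'$ in question. Suppose first that $\lambda<\lambda_*$. If $r\ge\delta_*$, the quantity in (c) is at most $\lambda_*L(\delta_*)\le\tau$. If $r<\delta_*$, it equals $\|w'\|^2\psi(r)\le\rho\psi(\delta_*)\le\tau$.

Now suppose that $\lambda\ge\lambda_*$. Write $w'=(Y-WX)\xi$, where the stacked vector $(-X\xi,\xi)$ is the corresponding column of $U$. By (a), this unit vector is an eigenvector of $G$ with eigenvalue $\lambda$. Thus $\lambda\xi=(G_2-M^TX)\xi$. The $(l,l')$ entry of $G_2-M^TX$ is $O(a_le_{l'})$, because $e_ia_{l'}/a_i\le e_{l'}$.

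Let $\sigma=\max_le_l|\xi_l|>0$ be attained at $l=b$. Then $\lambda|\xi_l|\lesssim a_l\sigma$ for all $l$, and the case $l=b$ gives $\lambda\lesssim\lambda_b$. Column $l$ of $Y-WX$ has norm $O(\sqrt{\lambda_l}/\delta_l)$ by (2.4) and (2.8). It follows that

$$\|w'\|\lesssim\tau\sigma/\lambda.$$

The terms with $l>q$ contribute $O(\sqrt{\lambda_*})$ to $P_xw'$. Applying (2.5) to the remaining terms, we find $\sqrt{\lambda_l}|\xi_l|\lesssim\sqrt\lambda$ for $l\le q$. The same bound holds for $l>q$, since $|\xi_l|\le1$. So $\sigma\lesssim\sqrt\lambda/\omega_b$, and

$$\sqrt\lambda\,\|w'\|\,\omega_b\lesssim\tau.$$

If $r\ge\delta_b$, the quantity in (c) is at most $\lambda L(\delta_b)\lesssim T_b\le\tau$. If $r<\delta_b$, it equals $\sqrt\lambda\|w'\|\omega(r)\lesssim\tau$. ∎

We now construct the decomposition of $B_k$. It is used only in the analysis and does not alter the algorithm. Fix indices $k'\le k''$ and a number $\rho$ such that

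$$\rho\ge\varepsilon^{-2},\qquad\operatorname{tr}B_k\le\rho,\qquad\|s_k\|\le\varepsilon\qquad(k'\le k\le k''). \tag{2.10}$$

Let $\delta_0=1$ and

$$h_k=\varepsilon^{-1}\max\{\|s_k\|,\rho^{-1/2}\}\le1,\qquad u_k=\rho\,\psi(h_k),\qquad\kappa_i=\varepsilon^{n+1-i}\quad(1\le i\le n).$$

At the start of stage $k$, the current point is $x=x_k$ and $B_k=\sum_{i=1}^{n+1}w_iw_i^T$. The first $p$ vectors are *active*: they carry labels and birth indices $b_i$ from earlier stages. Each of the other vectors is orthogonal to all the rest for $\langle\cdot,\cdot\rangle_x$, and is given the birth index $k$. At stage $k'$ we take $p=0$ and diagonalize the Gram matrix of any factorization. A stage consists of four operations.

**S1. Ordering.** The vectors $P_xw_1,\dots,P_xw_p$ will be shown to be linearly independent. Since $B_k$ is nonsingular, exactly $n-1-p$ of the other vectors then have $\lambda_j:=\langle w_j,w_j\rangle_x>0$. Order these so that $\lambda_{p+1}\ge\dots\ge\lambda_{n-1}$, and put $r_j=\sqrt{\lambda_j}/\|w_j\|$. The last two vectors are multiples of $g_k$. Applying $P_x$ to $B_ks_k=-\alpha_kg_k$ gives the first, and hence the second, of the relations

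$$w_i^Ts_k=0\quad(i\le n-1),\qquad w_nw_n^T+w_{n+1}w_{n+1}^T=\mu_kg_kg_k^T. \tag{2.11}$$

**S2. Labelling.** For $j=p+1,p+2,\dots$, as long as $j\le n-1$ and $\lambda_j\ge\rho h_k^2/\kappa_j$, put

$$T_j=\max\Big\{\frac{u_k}{\kappa_j},\ \max_{j\le l\le n-1}\lambda_lL(\min\{r_l,\delta_{j-1}\})\Big\}. \tag{2.12}$$

Let $\delta_j$ be the largest $\delta\in[h_k,\min\{r_j,\delta_{j-1}\}]$ with $\lambda_jL(\delta)=T_j$. Make $w_j$ active with label $(\lambda_j,\delta_j)$. The label and $r_j$ stay fixed while $w_j$ is active. Let $q$ be the resulting number of active vectors.

**S3. Updating.** Move the current point to $x_{k+1}$, and replace the last two vectors by

$$w_n=\sqrt{\phi_k\mu_k}\,\hat g_k,\qquad w_{n+1}=y_k/\sqrt{s_k^Ty_k}.$$

By (1.11) and (2.11), $B_{k+1}=\sum w_iw_i^T$. Give the inactive vectors $w_{q+1},\dots,w_{n+1}$ the common label $(\lambda_*,\delta_*)=(\rho h_k^2/\kappa_{q+1},h_k)$, so that $T_{q+1}=u_k/\kappa_{q+1}$. If $k=k''$, the construction ends.

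**S4. Separation.** Let $p\in\{0,\dots,q\}$ be the largest index such that

$$\sum_{m=b_i}^{k+1}u_m\le\kappa_iT_i\qquad\text{for all }i\le p. \tag{2.13}$$

Apply Lemma 2.2 at $x_{k+1}$, with $\tau=T_{p+1}$, and replace each $w_i$ by $w_i'$. The first $p$ vectors *survive*, keeping their labels and birth indices. The others become inactive and lose theirs.

The $\delta_i$ are nonincreasing in $i$ and the $b_i$ are nondecreasing. Lemma 2.5 will show that every operation is possible. The two lemmas before it apply to as much of the construction as has been carried out.

**Lemma 2.3.** *Let $\varepsilon$ be small. The numbers $\delta_j$ in S2 exist, and the $T_j$ assigned in one stage are nonincreasing. Each active index $j$ is of at least one of the following types:*

(A) *$\delta_j=\min\{r_j,1\}$;*

(B) *$j\ge2$ and $\delta_j=\delta_{j-1}$;*

(C) *$T_j=u_{b_j}/\kappa_j$, so that $w_j$ survives no separation;*

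(D) *some $l>j$ of type (A) has $b_l=b_j$ and survives whenever $j$ does.*

*If $j$ is active at the start of stage $k$, or becomes active in it, then*

$$\sum_{m=b_j}^kh_m^2\le\delta_j^2. \tag{2.14}$$

*Finally, the numbers $\tau$ in S4 satisfy $\tau\le\varepsilon T_p$ when $p\ge1$, and*

$$\sum_{\text{all separations}}\tau\le\frac{2n}{\kappa_1}\sum_{m=k'}^{k''}u_m,\qquad\sum_{\text{separations survived by }w_i}\tau\le2n\varepsilon T_i. \tag{2.15}$$

*The second sum refers to one period of activity of $w_i$.*

*Proof.* We use induction on the stage. Consider S2 at stage $k$. We have $h_k\le\delta_{j-1}$, by (2.14) for a survivor and by construction otherwise. Also $r_j^2\ge\lambda_j/\rho\ge h_k^2$.

If $r_l<h_k$, then $\lambda_lL(r_l)=\|w_l\|^2\psi(r_l)\le u_k$. It follows that

$$\lambda_jL(\min\{r_j,\delta_{j-1}\})\le T_j\le\lambda_jL(h_k),$$

so $\delta_j$ exists. For $l>j$, both $\lambda_lL(r_l)$ and $\lambda_lL(\delta_j)$ are at most $T_j$. Hence $T_{j+1}\le T_j$ if $j+1$ is also made active.

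Suppose that $j$ is not of type (A), (B) or (C). Then $\lambda_jL(\min\{r_j,\delta_{j-1}\})<T_j$. So $T_j=\lambda_lL(r_l)$ for some $l>j$ with $h_k\le r_l<\delta_{j-1}$. Choose such an $l$ with $r_l$ least. Then $r_i\ge r_l$ for $j\le i\le l$, since otherwise $i$ would also attain the maximum in (2.12).

For these $i$ we have $\lambda_iL(h_k)\ge\lambda_iL(r_l)\ge T_j\ge u_k/\kappa_i$. Thus, successively, each such $i$ is made active with $T_i=T_j$ and $\delta_i\ge r_l$. In particular $\delta_l=r_l$. Since $\kappa_i\ge\kappa_j$, all these indices pass the test (2.13) whenever $j$ does. So $j$ is of type (D).

For type (A) we have $\lambda_j\lesssim\rho\delta_j^2$. By (2.12) and (2.13), for small $\varepsilon$,

$$\sum_{m=b_j}^k\psi(h_m)\le\kappa_jT_j/\rho\le\psi(\delta_j).$$

Hence $h_m\le\delta_j$ and $h_m^2\le\psi(h_m)/L(\delta_j)$, which gives (2.14). For type (C) the sum in (2.14) has one term, and $h_{b_j}\le\delta_j$. Type (D) inherits (2.14) from $l$, and type (B) inherits it from $j-1$.

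At each separation,

$$\kappa_{p+1}\tau\le\sum_{m=b_{p+1}}^{k+1}u_m. \tag{2.16}$$

This follows from the maximality of $p$ if $p<q$, and from S3 if $p=q$. With (2.13) it gives $\tau\le\varepsilon T_p$.

For a fixed value of $p$, the intervals $[b_{p+1},k+1]$ of different separations overlap only at their ends. So each $u_m$ occurs in at most $2n$ of the inequalities (2.16), which proves the first bound in (2.15). If $w_i$ survives, then $\kappa_{p+1}\ge\kappa_{i+1}$ and $b_{p+1}\ge b_i$. By (2.13), the second sum is at most $2n\kappa_iT_i/\kappa_{i+1}=2n\varepsilon T_i$. ∎

Write $x^j=x_{b_j}$. For active indices $i\le j$, let $w_i^j$ be the value of $w_i$ when $j$ was made active. We shall maintain the following bounds, where $x$ is the current point and $\eta=\sqrt\varepsilon$:

$$|w_i-w_i^j|_{x^j,\delta_j}\le\eta\sqrt{\lambda_i}\,\delta_j/\delta_i\qquad(i\le j), \tag{2.17}$$

$$|w_i^T(x-x^j)|\le\eta\sqrt{\lambda_i}\,\delta_j^2/\delta_i\qquad(i\le j), \tag{2.18}$$

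$$|\langle w_i,w_j\rangle_{x^j}|\le\eta\,e_ia_j\qquad(i<j). \tag{2.19}$$

**Lemma 2.4.** *Let $\varepsilon$ be small, and suppose that (2.17)–(2.19) have held after every operation so far. Then $x$ and $x^j$ are $\delta_j$-close for each active $j$, and the active vectors are graded and uniformly independent at $x$. For active $i<j$ and every $v$,*

$$|\langle v,w_i\rangle_x-\langle v,w_i\rangle_{x^j}|\lesssim e_i\omega_j|v|_{x,\delta_j}. \tag{2.20}$$

*Proof.* By (1.10) and (2.14),

$$0\le f(x^j)-f(x)\lesssim\varepsilon^2\delta_j^2. \tag{2.21}$$

Put $z=x-x^j$. We first show that $\|z\|\lesssim\delta_j$.

Let $j$ be of type (A). The iterates are bounded, so we may assume that $\delta_j$ is below a small constant. Then $\|w_j^j\|=\sqrt{\lambda_j}/\delta_j$. Write $w_j=t\nabla f(x^j)+\zeta$ with $\zeta=P_{x^j}w_j$. By (2.17), $\|\zeta\|\lesssim\sqrt{\lambda_j}$ and $|t|\gtrsim\sqrt{\lambda_j}/\delta_j$. Now (1.9), (2.21) and (2.18) give

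$$\|z\|^2\lesssim|\nabla f(x^j)^Tz|\lesssim\delta_j^2+\delta_j\|z\|,$$

so $\|z\|\lesssim\delta_j$.

For type (C), $z$ is zero or a single step, of length at most $\delta_j$. Type (D) inherits the bound from $l$. For type (B), use $\|z\|\le\|x-x^{j-1}\|+\|x^j-x^{j-1}\|$ and induction on $j$. This proves closeness.

Since $\delta_j\le r_j$, we have $|w_j^j|_{x^j,\delta_j}\lesssim\sqrt{\lambda_j}$. By (2.17) and (2.1), the first bound in (2.4) holds. For $i<j$, (2.18) and (1.7) give

$$\omega_j\|P_xw_i\|+\delta_j\|w_i\|+\frac{|w_i^Tz|}{\delta_j}\lesssim\sqrt{\lambda_i}\Big(\omega_j+\frac{\delta_j}{\delta_i}\Big)\lesssim e_i\omega_j.$$

Thus (2.3) yields (2.20). Taking $v=w_j$ and using (2.19), we obtain the second bound in (2.4).

We prove (2.5) for the first $j$ active vectors by induction on $j$, at all times so far simultaneously. Let $w=\sum_{i\le j}\xi_iw_i$ with $\sum_{i\le j}\lambda_i\xi_i^2=1$. When $j$ was made active, $w_j^j$ was orthogonal to its predecessors and $\langle w_j^j,w_j^j\rangle_{x^j}=\lambda_j$. The induction hypothesis at that time gives $\|P_{x^j}\sum\xi_iw_i^j\|\gtrsim1$. By (2.17), for small $\varepsilon$,

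$$\|P_{x^j}w\|\gtrsim1.$$

Now write $w=tg+\zeta$ with $g=\nabla f(x)$ and $\zeta=P_xw$. We have $|t|\lesssim1/\delta_j$ by (2.4), and $|w^Tz|\lesssim\eta\delta_j$ by (2.18). From (1.9) and (2.21),

$$t^2\|z\|^2\lesssim\varepsilon^2+|t|\,|tg^Tz|\lesssim\eta+\|\zeta\|\,|t|\,\|z\|.$$

Hence $|t|\|z\|\lesssim\sqrt\eta+\|\zeta\|$, and

$$1\lesssim\|P_{x^j}w\|\lesssim|t|\|z\|+\|\zeta\|\lesssim\sqrt\eta+\|\zeta\|.$$

For small $\varepsilon$ this gives $\|\zeta\|\gtrsim1$. Both inductions on $j$ have fewer than $n$ steps, so the constants are uniform. ∎

**Lemma 2.5.** *If $\varepsilon$ is a sufficiently small constant, the construction can be completed, and (2.17)–(2.19) hold throughout.*

*Proof.* We use induction on the operations, including in the hypothesis that the $T_i$ are nonincreasing in $i$.

Operation S1 is possible by the independence in Lemma 2.4.

In S2, the left sides of (2.17)–(2.19) vanish for each new index $j$. If $p\ge1$ and $p+1$ is made active, then Lemma 2.2(c), the bound $\tau\le\varepsilon T_p$ and (2.13), all from the preceding separation, give $T_{p+1}\lesssim\varepsilon T_p$. So the $T_i$ remain nonincreasing, by Lemma 2.3.

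Operation S3 leaves the left sides of (2.17)–(2.19) unchanged, by (2.11). If $q\ge1$, then $T_{q+1}\le u_k/\kappa_q\le T_q$ and $h_k\le\delta_q$.

We next check that the whole family is graded at $x_{k+1}$. Lemma 2.4 covers the active vectors. For $l>q$ we have $|w_l|_{x_k,h_k}\lesssim\sqrt{\lambda_*}$, for the following reasons:

- for $l\le n-1$, by the stopping rule in S2 and $\|w_l\|^2\le\rho$;
- for $l=n$, because $\mu_k\lesssim\rho$ and $\|P_{x_k}\hat g_k\|\lesssim\|s_k\|$;
- for $l=n+1$, because $\|w_{n+1}\|\lesssim1\le\sqrt{\lambda_*}$.

For $i\le q$, relations (1.9), (1.10), (2.11) and (1.7) give

$$|\langle y_k,w_i\rangle_{x_k}|\lesssim|s_k^TP_{x_k}w_i|+\psi(\|s_k\|)\sqrt{\lambda_i}\lesssim\|s_k\|\sqrt{\lambda_i}\Big(\frac{h_k}{\delta_i}+\omega(h_k)\Big)\lesssim\|s_k\|e_i\,\omega(h_k).$$

Consequently $|\langle w_i,w_l\rangle_{x_k}|\lesssim e_ia_l$ for $l=n,n+1$. For $q<l\le n-1$ this product is zero. The points $x_k,x_{k+1}$ are $h_k$-close and $w_i^Ts_k=0$. So (2.1), (2.3) and (1.7) transfer these bounds to $x_{k+1}$. All the hypotheses of Lemma 2.2 now hold, and S4 is possible.

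It remains to bound the effect of S4 on surviving indices $i\le j$. By (2.6) and (2.1), the left sides of (2.17) and (2.18) increase by at most

$$O(\tau/T_i)\sqrt{\lambda_i}\,\delta_j/\delta_i\qquad\text{and}\qquad O(\tau/T_i)\sqrt{\lambda_i}\,\delta_j^2/\delta_i,$$

respectively. By (2.6), (2.20), (2.1) and (1.7), the left side of (2.19) increases by at most

$$|\langle w_i,\Delta_j\rangle_{x^j}|+|\langle\Delta_i,w_j'\rangle_{x^j}|\lesssim\Big(\frac\tau{T_j}+\frac\tau{T_i}\Big)e_ia_j.$$

Sum these increments over all separations since $j$ was made active, including the present one. By (2.15), the bounds (2.17)–(2.19) hold with $O(\varepsilon)$ in place of $\eta$. The constant comes only from Lemmas 2.1, 2.2 and 2.4 and the estimates above, so it is independent of $\varepsilon$ and of the number of stages. For small $\varepsilon$ we have $O(\varepsilon)\le\sqrt\varepsilon=\eta$, which closes the induction. ∎

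From now on $\varepsilon$ is fixed.

**Lemma 2.6.** *There is a constant $K\ge1$ such that (2.10) implies*

$$\operatorname{tr}B_{k''+1}\le K\Big(\operatorname{tr}B_{k'}+\rho\sum_{k=k'}^{k''}\psi\big(\max\{\|s_k\|,\rho^{-1/2}\}\big)\Big). \tag{2.22}$$

*Proof.* Follow the quantity

$$F=\sum_{i=1}^{n+1}N_{x^i}(w_i,w_i)$$

through the construction. It is always comparable to $\sum\|w_i\|^2$, the trace of the current matrix. Operations S1 and S2 do not change it.

By (1.9) and (1.10), $N_{x_k}(g_k,y_k)=O(\psi(\|s_k\|))$. Hence $N_{x_k}(\hat g_k,\hat g_k)=1+O(\psi(\|s_k\|))$. Since $\phi_k\le1$, the increase of $F$ in S3 is

$$\mu_k\big(\phi_kN_{x_k}(\hat g_k,\hat g_k)-1\big)+\frac{N_{x_k}(y_k,y_k)}{s_k^Ty_k}\lesssim\rho\psi(\|s_k\|)+1\lesssim u_k.$$

For a separation at $x$, write

$$F=\sum_iN_x(w_i,w_i)+\sum_i(N_{x^i}-N_x)(w_i,w_i).$$

The first sum depends only on $\sum w_iw_i^T$, so it is unchanged. In the second sum, a term with $i>p$ is $O(T_i)=O(\tau)$ beforehand, by (2.2) and (2.4). It is zero afterwards, because the new birth point is $x$. A term with $i\le p$ changes by

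$$O\big(L(\delta_i)\sqrt{\lambda_i}\,|\Delta_i|_{x,\delta_i}\big)=O(\tau),$$

by (2.2) and (2.6).

Summing and using (2.15), we obtain $\operatorname{tr}B_{k''+1}\lesssim\operatorname{tr}B_{k'}+\kappa_1^{-1}\sum u_k$. Since $\psi(r/\varepsilon)\le\varepsilon^{-2}\psi(r)$, this is (2.22). ∎

**Lemma 2.7.** *There is a constant $R>1$ with the following property. If $m_j$ is the first index $k$ with $\rho_k>R^j$, then for all large $j$*

$$\sum_{m_j\le k<m_{j+1}}\psi(t_k)\ge\frac1{2K}. \tag{2.23}$$

*Proof.* Choose $C\ge1$ with $\rho_{k+1}\le C\rho_k$ for all $k$, and let $R=2KC$. The indices $m_j$ exist by (1.12). For large $j$,

$$R^j<\operatorname{tr}B_{m_j}=\rho_{m_j}\le CR^j,$$

so $m_j<m_{j+1}$. Since $s_k\to0$, condition (2.10) holds for large $j$ with $k'=m_j$, $k''=m_{j+1}-1$ and $\rho=R^{j+1}$. On this interval $\rho_k\le\rho$, so (2.22) gives

$$R^{j+1}<KCR^j+KR^{j+1}\sum_{m_j\le k<m_{j+1}}\psi(t_k).$$

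This implies (2.23). ∎

**Theorem 2.1.** *Let Assumption 1.1 hold with $\int_0^1dr/\omega(r)=\infty$. Then Algorithm 1.1, and in particular the DFP method, either stops at a minimizer or satisfies $f(x_k)\to f^*$. In the latter case, if the minimizer is unique, $x_k$ converges to it.*

*Proof.* By convexity, the algorithm can stop only at a minimizer. Suppose that it does not stop and that (1.6) holds.

Let $\gamma_j=R^{-(j+1)/2}$. For $m_j\le k<m_{j+1}$ we have $t_k\ge\gamma_j$, and so $t_k^2\ge\psi(t_k)/L(\gamma_j)$. By (2.23) and (1.12), $\sum_j1/L(\gamma_j)<\infty$. But

$$\int_{\gamma_j}^{\gamma_{j-1}}\frac{dr}{\omega(r)}\le\frac{\gamma_{j-1}}{\omega(\gamma_j)}=\frac{\sqrt R}{L(\gamma_j)}.$$

Thus $\int_0^1dr/\omega(r)<\infty$, a contradiction. The last assertion follows from the compactness of the level set. ∎

Theorem 2.1 applies to $\omega(r)=r$. It also applies to moduli that equal $r\log(1/r)$ or $r\log(1/r)\log\log(1/r)$ near zero. In particular, DFP with weak Wolfe line searches converges on every uniformly convex $C^3$ function on $\mathbb R^n$. The Hessian may be singular or undefined at the minimizer, as happens for $f(x)=\|x\|^a$ with $a>1$, $a\ne2$.

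**Theorem 2.2.** *Let Assumption 1.1 hold, and suppose that Algorithm 1.1 does not stop. If (1.5) holds, then $f(x_k)\to f^*$.*

*Proof.* Suppose that (1.6) holds. Since $\rho_k\gtrsim k$, the interval $[1,k]$ contains at least $\log k/\log R-O(1)$ of the intervals in (2.23). By (1.12), for all large $k$,

$$\sum_{i\le k}\psi(\|s_i\|)\gtrsim\sum_{i\le k}\psi(t_i)\gtrsim\log k.$$

This contradicts (1.5). ∎

**Corollary 2.1.** *Let Assumption 1.1(i) hold, and suppose that Algorithm 1.1 does not stop. Then $f(x_k)\to f^*$ in each of the following cases:*

(a) *$\sum_{i\le k}\|s_i\|=O(\log k)$ along a subsequence of indices $k$;*

(b) *the Hessian is locally $\beta$-Hölder on $\{f>f^*\}$, where $0<\beta\le1$, and $\sum_{i\le k}\|s_i\|^{1+\beta}=o(\log k)$ along a subsequence.*

*Proof.* Part (b) is Theorem 2.2 with $\omega(r)=r^\beta$.

For (a), take a compact exhaustion of $\{f>f^*\}$. On its $j$-th set the Hessian has a bounded concave modulus of continuity $\omega^{(j)}$. Then

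$$\omega(r)=r+\sum_{j\ge1}\frac{2^{-j}\,\omega^{(j)}(r)}{1+\sup\omega^{(j)}}$$

satisfies Assumption 1.1(ii). If (1.6) held, then $\omega(\|s_k\|)\to0$ by (1.10). The hypothesis in (a) would then give (1.5), contrary to Theorem 2.2. ∎

## 3 Discussion

Under Assumption 1.1, an Osgood modulus for the Hessian makes the whole closed convex Broyden family globally convergent with weak Wolfe line searches, in every dimension. For rougher Hessians, a run can fail only if $\sum_{i\le k}\|s_i\|\omega(\|s_i\|)$ grows at least logarithmically. Even without a prescribed modulus, the finite path length required in Theorem 2.3 of [8] can be replaced by logarithmic growth.

The examples of [4] limit further improvement. By Theorem 1 of that paper, condition (1.4) cannot be replaced by Hölder continuity with any exponent below one. The nonconvergent example in its Section 2 has a $1/2$-Hölder Hessian and $\|s_k\|\asymp k^{-2/3}$ (see (21) and (30) there). Hence $\sum_{i\le k}\|s_i\|^{3/2}\asymp\log k$ in that example, so "$=0$" in (1.5) cannot in general be weakened to "$<\infty$".

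We have not proved here that (1.4) is necessary for each individual modulus, and we give no rate of convergence. When (1.4) fails, the other sufficient conditions of [8], such as monotonicity of the gradient norms, remain separate criteria.
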